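\documentclass{amsart}
\usepackage{a4wide,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ds}{D^{\star}}
\renewcommand{\div}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Ergodic control with square integrable drift]{Optimality conditions for ergodic control on compact manifolds with hypoelliptic noise and square integrable drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ergodic control with quadratic cost on a compact manifold is studied as a variational problem over densities and currents of finite energy. For smooth data and non-degenerate noise, Bierkens, Chernyak, Chertkov and Kappen characterized its minimizers by a gauge invariant Hamilton--Jacobi--Bellman equation. We prove that this condition remains necessary and sufficient when the noise fields, together with a smooth volume preserving field, satisfy H\"ormander's condition, the diffusion matrix is measurable and uniformly elliptic along the noise fields, the drift and vector potential along these fields are in $L^2$, and the scalar potential is in $L^1$. No sign, smallness or divergence condition is imposed on the last three coefficients, and none of the three exponents can be lowered. There is at most one minimizer, and the infimum equals the infimum over smooth pairs. Existence can fail, and is proved under additional assumptions. We also treat prescribed fluxes and, for bracket generating noise without a transport field, a prescribed square integrable current.
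\end{abstract}

\keywords{Ergodic control, current density, gauge invariance, hypoellipticity, singular drift, renormalization}
\subjclass[2020]{Primary 49K20; Secondary 93E20, 35H10}

\maketitle

\section{Introduction}

This paper concerns long term average control of a diffusion on a compact $n$-dimensional manifold, with a control cost that is quadratic in the metric of the noise. Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK} wrote this problem as the minimization of a convex functional of the stationary density $\rho$ and current $J$. The functional involves a drift $b$, a potential $V$ and a vector potential $A$. Their main result \cite[Section 4]{BCCK} says that $(\rho,J)$ is optimal exactly when its control is $u=\nabla\Psi-A$, where
\begin{equation}\label{eq:classical}
\half\div(\nabla\Psi-A)+\half\|\nabla\Psi-A\|^2+\langle b,\nabla\Psi-A\rangle-V=\lambda .
\end{equation}
They assume that all data are smooth, and that noise and control act in every direction.

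We weaken both assumptions at once. Noise and control act along smooth vector fields which, together with a smooth volume preserving transport field, satisfy H\"ormander's bracket condition. Along the noise fields the diffusion matrix is only measurable and uniformly elliptic, and the drift and vector potential are only square integrable. The potential is only integrable. Our main result, Theorem~\ref{thm:main}, shows that the analogue of \eqref{eq:classical} is still necessary and sufficient for optimality, among all pairs of finite energy for which the terms of the cost are integrable. It also gives uniqueness, an exact formula for the excess cost of every competitor, and equality of the infimum with the infimum over smooth pairs.

The integrability exponents are sharp (Example~\ref{ex:sharp}). In the Riemannian setting of \cite{BCCK}, the theorem covers every choice of $b,A,V$ for which the problem over smooth pairs is defined by absolutely convergent integrals and has a finite value (Remark~\ref{rem:all}).

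\subsection{Historical overview}

For smooth data, $\lambda$ is the principal eigenvalue of a linear operator with eigenfunction $e^\Psi$. Its variational description goes back to Donsker and Varadhan \cite{DV}, and its control interpretation to Holland \cite{Hol}. The relation with large deviations of currents and fluxes is developed in \cite{CT,GM}.

Later work has relaxed either ellipticity or regularity. Ferr\'e and Stoltz \cite{FS} obtain the eigenfunction and the variational formula for controllable hypoelliptic diffusions with smooth coefficients. Dragoni and Feleqi \cite{DF} solve ergodic Hamilton--Jacobi--Bellman (HJB) equations for bracket generating noise and regular data. For non-degenerate noise, the link between the HJB equation and the optimal value is studied in \cite{Ich}, and for measurable coefficients in \cite{ABS,Kou}. Krein--Rutman theory for rough elliptic operators and for kinetic operators is developed in \cite{FGM}. For maximal regularity with unbounded costs see \cite{CG,Kong}.

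These works rely on local regularity or compactness for the operator with the given coefficients. Already for the Laplacian, scaling puts the limit of such estimates at $b\in L^n$, $V\in L^{n/2}$. For $n\ge3$ our hypotheses lie beyond this limit, and there is no Harnack inequality.

The closest results at our level of integrability use additional structure. For symmetric elliptic operators, Jaye, Maz'ya and Verbitsky \cite{JMV} characterize non-negativity by a Riccati inequality, and Buccheri, Orsina and Ponce \cite{BOP} relate it to supersolutions for general Borel potentials. Part (i) of Theorem~\ref{thm:main} is a non-symmetric, degenerate counterpart of these results. The extension to drifts in \cite{MV} concerns the quadratic form, which for real coefficients sees only the symmetric part of the operator. For divergence free drifts, Zhikov \cite{Zh} showed that $b\in L^2$ gives uniqueness for the linear Dirichlet problem. To our knowledge, Theorem~\ref{thm:main} for general $b\in L^2$ is new even for the Laplacian on a torus.

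\subsection{Singular coefficients and current density}

In terms of density and current, stationarity is the first order equation $\div J=0$, which contains none of the rough coefficients. We can therefore take all regularity from one smooth reference operator. The main difficulty is to pair $\div J=0$ with the HJB equation, when $\rho$ and $\Psi$ are both unbounded and the gradient of $\Psi$ is not known to lie in $L^2(\rho\,dx)$. A second difficulty is that duality produces only an HJB inequality, whose defect measure must be shown to vanish.

Several of our tools are borrowed. Convex duality for controlled diffusions goes back to Fleming and Vermes \cite{FV}; see \cite{CGPT} for a degenerate setting. The commutator method is that of Friedrichs and of DiPerna and Lions \cite{DL}. Porretta \cite{Por} showed that finite energy solutions of parabolic Fokker--Planck equations can be renormalized and then paired with solutions of HJB equations; renormalized solutions of a kinetic system are studied in \cite{MS}. Comparison with a smooth hypoelliptic operator, and the absorption of a cross term by a convex truncation, appear in Dietert and Hirsch \cite{DH}. The logarithmic estimates and the iteration are those of Moser \cite{Mos}.

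\subsection{Outline and aims of this paper}

Section~\ref{sec:setting} formulates the problem, and Section~\ref{sec:calculus} establishes the chain rules we need. Section~\ref{sec:hjb} proves sufficiency and necessity, and then turns to existence and sharpness. Section~\ref{sec:flux} treats prescribed fluxes, a question raised in \cite[Section 7]{BCCK}. Section~\ref{sec:current} treats a prescribed current. Two lemmas on smooth operators are proved in the appendices.

\subsection{Notation}

Let $M$ be a smooth compact connected manifold without boundary, with a smooth positive probability measure $dx$. We write $\int f=\int_M f\,dx$ and $\|\cdot\|_s$ for the norm of $L^s=L^s(M,dx)$. Divergences and adjoints are taken with respect to $dx$. Given smooth vector fields $\sigma_1,\dots,\sigma_d$, put
\[
Df=(\sigma_1f,\dots,\sigma_df),\qquad \Ds g=-\sum_\alpha\div(g^\alpha\sigma_\alpha),\qquad \cW=\{w\in L^1: Dw\in L^2\}.
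\]
Thus $\phi\,\Ds g=\Ds(\phi g)+D\phi\cdot g$. Equations and inequalities hold in the sense of distributions. In quotients we set $0/0=0$, and $c/0=\infty$ for $c>0$.

\section{Problem setting}\label{sec:setting}

The following assumptions are in force throughout.
\begin{itemize}
\item[(H1)] $Y$ is a smooth vector field with $\div Y=0$, and the Lie algebra generated by $Y,\sigma_1,\dots,\sigma_d$ spans every tangent space.
\item[(H2)] $G$ is a measurable field of symmetric $d\times d$ matrices with $c_0I\le G\le c_0^{-1}I$ for some $c_0>0$. Furthermore $a,b\in L^2(M;\R^d)$ and $V\in L^1$.
\end{itemize}
We call the noise \emph{bracket generating} if the spanning condition holds without $Y$. For $\xi,\eta\in\R^d$ write $\langle\xi,\eta\rangle=G\xi\cdot\eta$ and $\|\xi\|^2=\langle\xi,\xi\rangle$. The Euclidean norm is $|\xi|$.

A control $u:M\to\R^d$ corresponds to the formal generator
\[
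L_uf=Yf-\half\Ds(GDf)+\langle b+u,Df\rangle .
\]
The current of a density $\rho$ is $J=\rho Y+\sum_\alpha j^\alpha\sigma_\alpha$, where
\begin{equation}\label{eq:j}
j=G\big(\rho(b+u)-\half D\rho\big).
\end{equation}
The Fokker--Planck equation $\div J=0$ reads
\begin{equation}\label{eq:FP}
Y\rho=\Ds j .
\end{equation}
A vector potential, viewed as a one-form $A$, contributes $\int A(J)=\int (A(Y)\rho+a\cdot j)$ to the cost, where $a=A(\sigma):=(A(\sigma_\alpha))_\alpha$. We absorb $A(Y)$ in $V$.

\begin{definition}
A \emph{finite energy pair} consists of a probability density $\rho$ with $D\rho\in L^1$ and a field $j\in L^1(M;\R^d)$, such that \eqref{eq:FP} holds and
\[
E(\rho,j):=\int\frac{|D\rho|^2+|j|^2}{\rho}<\infty .
\]
Its control $u$ is defined on $\{\rho>0\}$ by \eqref{eq:j}. The pair is \emph{admissible} if also $\int(|V|+|a|^2+|b|^2)\rho<\infty$. It is \emph{smooth} if $\rho$ and $j$ are smooth and $\rho>0$.
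\end{definition}

Smooth pairs, for instance $(1,0)$, are admissible.

\begin{problem}\label{prob:main}
Minimize over admissible pairs the functional
\begin{equation}\label{eq:cost}
\cC(\rho,j)=\int\Big[\big(V+\half\|u\|^2\big)\rho+a\cdot j\Big].
\end{equation}
\end{problem}

The problem is convex, because $\rho u$ is linear in $(\rho,j)$ and $(\rho,\xi)\mapsto\|\xi\|^2/\rho$ is convex. Denote its infimum by $-\lambda^\star$, and the infimum over smooth pairs by $-\lambda^{\rm sm}$. Then $-\infty<\lambda^{\rm sm}\le\lambda^\star\le\infty$.

\begin{example}\label{ex:riem}
On a Riemannian manifold $(M,g)$, take normalized volume, $Y=0$, $G=I$ and $\sum_\alpha\sigma_\alpha^i\sigma_\alpha^k=g^{ik}$. Identify a vector field $\xi$ with $(g(\xi,\sigma_\alpha))_\alpha$. Then $D=\nabla$ and $-\Ds D=\Delta$. A component of $j$ orthogonal to the image of $TM$ leaves $J$ unchanged and only adds cost. Minimization over smooth pairs is therefore the problem solved in \cite[Section 4]{BCCK}.
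\end{example}

\begin{example}
On $\mathbb T^2\times S^1$, the fields $Y=\cos\theta\,\partial_1+\sin\theta\,\partial_2$ and $\sigma_1=\partial_\theta$ satisfy (H1). They describe a particle of unit speed of which only the heading is controlled. Time periodic problems are included as well, by adding a circle variable $t$ to Example~\ref{ex:riem} and taking $Y=\partial_t$.
\end{example}

\section{Calculus for densities and currents}\label{sec:calculus}

Our reference operator is $L=Y-\half\Ds D$, with adjoint $L^\star=-Y-\half\Ds D$. Let $P$ denote either of them. We use two classical consequences of (H1).
\begin{itemize}
\item If $w$ is a distribution and $Pw$ is smooth, then $w$ is smooth \cite{Hor}.
\item There is $\kappa>0$ such that, for $1<q<\infty$, the conditions $z,Pz\in L^q$ imply that $z$ lies in the Bessel potential space $H^{\kappa,q}$ \cite[Theorem 18]{RS}. If $L$ is elliptic, one may take $\kappa=2$.
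\end{itemize}
Fix a finite $q>\max(1,n/\kappa)$, with conjugate exponent $q'$. The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:L}
\begin{itemize}
\item[(i)] Distributions with $Pw=0$ are constant, and $P$ is an automorphism of the Fr\'echet space of smooth functions with mean zero.
\item[(ii)] For smooth $\phi$ we have $\|P^{-1}(\phi-\int\phi)\|_\infty\le C\|\phi\|_q$.
\item[(iii)] If a distribution $w$ satisfies $Lw=\mu+\Ds g$, with $\mu$ a finite signed measure and $g\in L^2$, then $w\in L^1$. When $|\mu|(M)+\|g\|_2$ stays bounded, $w-\int w$ stays in a compact subset of $L^1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moll}
There are positive linear smoothing operators $S_\eps:w\mapsto w_\eps$ with $S_\eps1=1$, which converge to the identity strongly on $L^s$ for $1\le s<\infty$ and weakly on measures, and have the following properties.
\begin{itemize}
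\item[(i)] If $Z$ is a smooth first order operator and $w\in L^1$, then $[Z,S_\eps]w\to0$ in $L^1$.
\item[(ii)] If $1\le r\in L^1$, $Dr,j\in L^1$ and $(|Dr|^2+|j|^2)/r\in L^1$, then
\[
j_\eps/\sqrt{r_\eps}\to j/\sqrt r\quad\text{and}\quad Dr_\eps/\sqrt{r_\eps}\to Dr/\sqrt r\qquad\text{in }L^2 .
\]
\end{itemize}
\end{lemma}

By (i), $D\theta(w)=\theta'(w)Dw$ whenever $w,Dw\in L^1$ and $\theta'$ is bounded and continuous. Chain rules along $Y$ need more care, since derivatives along $Y$ need not be functions.

\begin{lemma}\label{lem:chainrho}
Let $(\rho_i,j_i)$, $i=1,\dots,m$, be finite energy pairs. Let $F$ be smooth on $[0,\infty)^m$, with $\nabla F$ and $(1+|s|)\nabla^2F$ bounded. Then, with $F$ and its partial derivatives evaluated at $(\rho_1,\dots,\rho_m)$,
\[
YF=\Ds\Big(\sum_iF_i\,j_i\Big)+\sum_{i,k}F_{ik}\,j_i\cdot D\rho_k .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moll}(i), $Y\rho_{i,\eps}-\Ds j_{i,\eps}\to0$ in $L^1$. So the formula holds for the mollified pairs, up to an error that vanishes in $L^1$. Write each term of the last sum as
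\[
F_{ik}\sqrt{(1+\rho_{i,\eps})(1+\rho_{k,\eps})}\;\frac{j_{i,\eps}}{\sqrt{1+\rho_{i,\eps}}}\cdot\frac{D\rho_{k,\eps}}{\sqrt{1+\rho_{k,\eps}}} .
\]
The scalar factor is bounded and converges in measure. The two vectors converge in $L^2$ by Lemma~\ref{lem:moll}(ii). Hence we may pass to the limit.
\end{proof}

We record two cases. Take $F'(s)=\log\frac{s+\delta}{s+1/\delta}$, integrate over $M$ and let $\delta\downarrow0$. Since $0\le sF''(s)\le1$ and $sF''(s)\to1$ for $s>0$, we obtain an orthogonality relation known in the elliptic case from \cite{BR}:
\begin{equation}\label{eq:orth}
\int\frac{j\cdot D\rho}{\rho}=0,\qquad\text{hence}\qquad \int\|b+u\|^2\rho=\int\frac{\|G^{-1}j\|^2+\frac14\|D\rho\|^2}{\rho}.
\end{equation}
The choice $F(s)=\log(s+\delta)$ gives, for $\delta>0$,
\begin{equation}\label{eq:log}
L\log(\rho+\delta)=\Ds\Big(\frac{j-\frac12D\rho}{\rho+\delta}\Big)-\frac{j\cdot D\rho}{(\rho+\delta)^2}.
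\end{equation}

\begin{lemma}\label{lem:unique}
Let $v\in L^2(M;\R^d)$. There is at most one finite energy pair with $j=G(\rho v-\half D\rho)$. Such a pair satisfies $\rho>0$ a.e., $\log\rho\in\cW$, $D\log\rho=D\rho/\rho$ and $j/\rho\in L^2$.
\end{lemma}

\begin{proof}
Put $\ell_\delta=\log(\rho+\delta)\in\cW$. Integrating \eqref{eq:log} gives
\[
\half\int\|D\ell_\delta\|^2=\int\frac{\rho}{\rho+\delta}\langle v,D\ell_\delta\rangle .
\]
So $D\ell_\delta$ and $j/(\rho+\delta)$ are bounded in $L^2$. By \eqref{eq:log} and Lemma~\ref{lem:L}(iii), $\ell_\delta-\int\ell_\delta$ is bounded in $L^1$. Since $\ell_\delta\ge0$ on the set $\{\rho\ge1\}$, which has positive measure, $\int\ell_\delta$ is bounded below. Monotone convergence now gives $\log\rho\in L^1$ and $D\rho/\rho,\ j/\rho\in L^2$. By dominated convergence, $D\log\rho=D\rho/\rho$ and \eqref{eq:log} holds with $\delta=0$.

Given two such pairs, apply Lemma~\ref{lem:chainrho} to $F=(\delta^2+s_1^2+s_2^2)^{1/2}$ and integrate. As $|F_{ik}|\le1/|s|$, we may let $\delta\downarrow0$ to obtain
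\[
0=\int\frac{(\rho_2j_1-\rho_1j_2)\cdot(\rho_2D\rho_1-\rho_1D\rho_2)}{(\rho_1^2+\rho_2^2)^{3/2}}
=-\half\int\frac{\|\rho_2D\rho_1-\rho_1D\rho_2\|^2}{(\rho_1^2+\rho_2^2)^{3/2}} .
\]
Thus $D\rho_1/\rho_1=D\rho_2/\rho_2$, and therefore $j_1/\rho_1=j_2/\rho_2$. By \eqref{eq:log} with $\delta=0$ we get $L\log(\rho_1/\rho_2)=0$. So $\rho_1/\rho_2$ is constant, and the pairs coincide.
\end{proof}

In the next lemma $w$ need not lie in $L^2$, so the commutator $[D,S_\eps]w$ is only controlled in $L^1$. We deal with this by first truncating $w$ from above, with the help of $L$.

\begin{lemma}\label{lem:chainw}
Let $w\in\cW$, $f\in L^1$ and $g\in L^2$ satisfy $Yw\le f+\Ds g$. Let $h:\R\to\R$ be smooth and non-decreasing, with $h'$ and $(1+|s|)h''$ bounded. Then
\begin{equation}\label{eq:chainw}
Yh(w)\le h'(w)f+h''(w)\,Dw\cdot g+\Ds\big(h'(w)g\big).
\end{equation}
If the hypothesis holds with equality, so does \eqref{eq:chainw}.
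\end{lemma}

\begin{proof}
Suppose first that $r:=c-w\ge1$ for some constant $c$. Mollification gives $Yw_\eps\le f_\eps+e_\eps+\Ds g_\eps$ with $e_\eps\to0$ in $L^1$. Multiply by $h'(w_\eps)$. By Lemma~\ref{lem:moll}(ii), the term
\[
h''(w_\eps)Dw_\eps\cdot g_\eps=-r_\eps h''(w_\eps)\,\frac{Dr_\eps}{\sqrt{r_\eps}}\cdot\frac{g_\eps}{\sqrt{r_\eps}}
\]
converges in $L^1$, and \eqref{eq:chainw} follows.

In general, $\nu=f+\Ds g-Yw$ is a non-negative measure of mass $\int f$, and
\[
Lw=f+\Ds\tilde g-\nu,\qquad \tilde g=g-\half Dw .
\]
Choose smooth $f_k\to f$ in $L^1$, $g_k\to\tilde g$ in $L^2$ and $0\le\nu_k\to\nu$ weakly. Adding constants to $f_k$, we may assume $\int f_k=\int\nu_k$. Solve $Lw_k=f_k+\Ds g_k-\nu_k$ with $\int w_k=\int w$. By Lemma~\ref{lem:L}, the $w_k$ are smooth, precompact in $L^1$, and have $w$ as their only limit point.

Let $\theta_0$ be smooth and concave, equal to $s$ for $s\le0$ and constant for $s\ge1$. Put $\theta(s)=R+\theta_0(s-R)$. With derivatives of $\theta$ evaluated at $w_k$, completing the square gives
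\begin{align*}
L\theta(w_k)&\le\theta'f_k+\Ds(\theta'g_k)+\theta''Dw_k\cdot g_k+\half\theta''|Dw_k|^2\\
&\le\theta'f_k+\Ds(\theta'g_k)-\half\theta''|g_k|^2 .
\end{align*}
The last line contains no quadratic term in $Dw_k$, and converges in distributions as $k\to\infty$. Using $D\theta(w)=\theta'(w)Dw$, we find
\[
Y\theta(w)\le f_R+\Ds(\theta'(w)g),\qquad f_R=\theta'(w)f-\half\theta''(w)|\tilde g|^2 .
\]
Apply the first case to $\theta(w)$ and let $R\to\infty$. Then $\theta(w)\to w$ and $f_R\to f$ in $L^1$, while $D\theta(w)\to Dw$ and $\theta'(w)g\to g$ in $L^2$. This proves \eqref{eq:chainw}. For the last assertion, apply the result also to $-w$ and $s\mapsto-h(-s)$.
\end{proof}

\section{Unconstrained optimization -- the HJB equation}\label{sec:hjb}

For $\Psi\in\cW$ define the distribution
\begin{equation}\label{eq:H}
\cH[\Psi]=Y\Psi-\half\Ds(Gp)+\half\|p\|^2+\langle b,p\rangle-V,\qquad p=D\Psi-a .
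\end{equation}
In the setting of Example~\ref{ex:riem}, the equation $\cH[\Psi]=\lambda$ is \eqref{eq:classical}.

\subsection{Sufficient condition for optimality}

\begin{proposition}[Verification]\label{prop:ver}
Let $\Psi\in\cW$ and $\lambda\in\R$ satisfy $\cH[\Psi]\le\lambda$. Then every admissible pair satisfies $\int\|p\|^2\rho<\infty$ and
\begin{equation}\label{eq:ver}
\cC(\rho,j)+\lambda\ge\half\int\|u-p\|^2\rho .
\end{equation}
If $\cH[\Psi]=\lambda$, then equality holds in \eqref{eq:ver}.
\end{proposition}

\begin{proof}
The hypothesis says $Y\Psi\le f+\Ds g$, where
\begin{equation}\label{eq:fg}
f=\lambda+V-\half\|p\|^2-\langle b,p\rangle,\qquad g=\half Gp .
\end{equation}

\emph{Step 1: a truncated pairing.} Let $h$ be bounded and as in Lemma~\ref{lem:chainw}. Let $\beta\ge0$ be smooth on $[0,\infty)$, with $\beta$, $(1+s)\beta'$ and $(1+s)\beta''$ bounded. Below, $h$ and its derivatives are evaluated at $\Psi$. Testing \eqref{eq:chainw} with $\beta(\rho_\eps)$ gives
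\[
0\le\int\Big[h\,Y\beta(\rho_\eps)+(h'f+h''D\Psi\cdot g)\beta(\rho_\eps)+h'\beta'(\rho_\eps)\,g\cdot D\rho_\eps\Big].
\]
Since $Y\rho_\eps-\Ds j_\eps\to0$ in $L^1$,
\[
\int h\,Y\beta(\rho_\eps)=\int\Big[h'\beta'(\rho_\eps)\,j_\eps\cdot D\Psi+h\beta''(\rho_\eps)\,j_\eps\cdot D\rho_\eps\Big]+o(1).
\]
All terms converge by Lemma~\ref{lem:moll}(ii) with $r=1+\rho$. By \eqref{eq:j},
\[
g\cdot D\rho+j\cdot D\Psi=\rho\langle b+u,p\rangle+a\cdot j .
\]
With $\beta$ and its derivatives evaluated at $\rho$, we conclude that
\begin{equation}\label{eq:Gamma}
\Gamma(h,\beta):=\int\Big[h'\beta f+h'\beta'\big(\rho\langle b+u,p\rangle+a\cdot j\big)+\half h''\beta\langle p,p+a\rangle+h\beta''\,j\cdot D\rho\Big]\ge0 .
\end{equation}
If $\cH[\Psi]=\lambda$, then $\Gamma(h,\beta)=0$.

\emph{Step 2: integrability of $p$.} For $N\ge2$ and $K>0$ take
\[
h_N(s)=N\arctan(s/N),\qquad \beta_K(s)=\frac{Ks}{K+s}.
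\]
Then $|h_N''|\le h_N'/N$, $0<h_N'\le1$, $0\le\beta_K'\le1$ and $s\beta_K'\le\beta_K\le s$. Put $m=\|a\|+2\|b\|+\|u\|\in L^2(\rho\,dx)$. The first three terms of the integrand in \eqref{eq:Gamma} add up to at most
\[
h_N'\beta_K\big(-\tfrac14\|p\|^2+m\|p\|+|\lambda|+|V|\big)+|a\cdot j| .
\]
As $m\|p\|\le\frac18\|p\|^2+2m^2$, it follows that
\[
\tfrac18\int h_N'\beta_K\|p\|^2\le C+\int h_N\beta_K''\,j\cdot D\rho ,
\]
with $C$ independent of $N$ and $K$. The last integral vanishes as $K\to\infty$, because $j\cdot D\rho/\rho\in L^1$ and $s\beta_K''(s)\to0$ boundedly. Letting $K\to\infty$ and then $N\to\infty$ gives $\int\|p\|^2\rho\le8C$.

\emph{Step 3: the limit.} Dominated convergence now applies in \eqref{eq:Gamma} and yields
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\lim_{K\to\infty}\Gamma(h_N,\beta_K)=\int\big[\rho f+\rho\langle b+u,p\rangle+a\cdot j\big]=\cC(\rho,j)+\lambda-\half\int\|u-p\|^2\rho .
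\end{equation}
Both assertions follow.
\end{proof}

\subsection{Necessary condition for optimality}

We construct the Lagrange multiplier from smooth pairs alone. Proposition~\ref{prop:ver} will then carry the resulting lower bound over to all admissible pairs.

\begin{lemma}\label{lem:HB}
If $\lambda:=\lambda^{\rm sm}$ is finite, there exists $\Psi\in\cW$ with $\cH[\Psi]\le\lambda$.
\end{lemma}

\begin{proof}
On the Fr\'echet space $C^\infty(M)\times C^\infty(M;\R^d)$ define $T(\rho,j)=Y\rho-\Ds j$. On the open cone $\mathcal U=\{\rho>0\}$, the functional $F=\cC+\lambda\int\rho$ is continuous, convex and positively homogeneous. It is non-negative on $\mathcal U\cap\ker T$. Hence the open convex set $\{(y,t):y\in\mathcal U,\ t>F(y)\}$ does not meet the subspace $\ker T\times\{0\}$.

By the Hahn--Banach theorem, some continuous linear functional $(y,t)\mapsto\ell(y)+\tau t$ vanishes on the subspace and is positive on the open set. The choice $y=(1,0)$ shows that $\tau>0$, so we may take $\tau=1$. Thus $F+\ell\ge0$ on $\mathcal U$.

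For smooth $\phi$ let $z=-(L^\star)^{-1}(\phi-\int\phi)$ and $R\phi=(z,-\half Dz)$. By Lemma~\ref{lem:L}(i) the map $R$ is continuous, and $TR\phi=\phi-\int\phi$. So $\Psi=\ell\circ R$ is a distribution. Since $y-RTy\in\ker T$, we have $\ell=\Psi\circ T$, that is,
\begin{equation}\label{eq:lagr}
\cC(\rho,j)+\lambda\int\rho+\Psi(Y\rho-\Ds j)\ge0\qquad\text{on }\mathcal U .
\end{equation}
Taking $\rho=1$ gives $\Psi(\Ds j)\le C(1+\|j\|_2^2)$, whence $D\Psi\in L^2$. For fixed $\rho$, inequality \eqref{eq:lagr} therefore extends to all $j\in L^2$. With $j=G(\rho(b+p)-\half D\rho)$ it becomes
\[
\int\Big[\big(\lambda+V-\half\|p\|^2-\langle b,p\rangle\big)\rho+\half Gp\cdot D\rho\Big]+\Psi(Y\rho)\ge0
\]
for all smooth $\rho>0$. This says $\cH[\Psi]\le\lambda$. In particular $L\Psi$ is the sum of a finite measure and $\half\Ds(Gp-D\Psi)$. By Lemma~\ref{lem:L}(iii), $\Psi\in L^1$.
\end{proof}

\begin{lemma}\label{lem:defect}
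Suppose that $\Psi\in\cW$ satisfies $\cH[\Psi]\le\lambda$, and that an admissible pair has cost $-\lambda$. Then $\rho>0$ a.e., $\log\rho\in\cW$, $u=D\Psi-a$ and $\cH[\Psi]=\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:ver}, $u=p$ on $\{\rho>0\}$. Lemma~\ref{lem:unique} with $v=b+p$ gives $\rho>0$ a.e., $\log\rho\in\cW$ and $D\rho/\rho,\ j/\rho\in L^2$. It remains to show that the non-negative measure $\lambda-\cH[\Psi]$, which could be singular, vanishes. Its mass is $\int f$, with $f$ as in \eqref{eq:fg}.

The form $\Gamma$ is bilinear, $h_N'$ increases with $N$, and $\beta_K$ increases with $K$. Applying \eqref{eq:Gamma} to differences, we see that $\Gamma(h_N,\beta_K)$ is non-negative and non-decreasing in both parameters. Its limit \eqref{eq:limit} is zero. Hence $\Gamma(h_N,\beta_K)=0$ for all $N\ge2$ and $K>0$.

Now divide by $K$ and let $K\downarrow0$. For $\gamma(s)=s/(K+s)$ we have $\gamma\to1$, $s\gamma'\to0$ and $s^2\gamma''\to0$, boundedly on $(0,\infty)$. The functions $\langle v,p\rangle$, $a\cdot j/\rho$ and $j\cdot D\rho/\rho^2$ are integrable, so dominated convergence gives
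\[
\int\Big[h_N'(\Psi)f+\half h_N''(\Psi)\langle p,p+a\rangle\Big]=0 .
\]
Letting $N\to\infty$ yields $\int f=0$.
\end{proof}

\begin{theorem}[Gauge invariant HJB equation -- necessity and sufficiency]\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] With the convention $\min\emptyset=\infty$,
\[
\lambda^\star=\lambda^{\rm sm}=\min\{\lambda\in\R:\ \cH[\Psi]\le\lambda\text{ for some }\Psi\in\cW\}.
\]
\item[(ii)] An admissible pair solves Problem~\ref{prob:main} if and only if there are $\Psi\in\cW$ and $\lambda\in\R$ such that
\[
\cH[\Psi]=\lambda\qquad\text{and}\qquad u=D\Psi-a\quad\text{a.e. on }\{\rho>0\}.
\]
\item[(iii)] Suppose an optimal pair $(\hat\rho,\hat\jmath)$ exists, with control $\hat u$. Then it is unique, $\hat\rho>0$ a.e.\ and $\log\hat\rho\in\cW$. In {\rm(ii)} we have $\lambda=\lambda^\star$, and up to a constant $\Psi$ is the only element of $\cW$ with $\cH[\Psi]\le\lambda^\star$. Every admissible pair satisfies
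\[
\cC(\rho,j)=-\lambda^\star+\half\int\|u-\hat u\|^2\rho .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\cH[\Psi]\le\lambda$, then $\lambda\ge\lambda^\star\ge\lambda^{\rm sm}$ by Proposition~\ref{prop:ver}. If $\lambda^{\rm sm}$ is finite, the value $\lambda=\lambda^{\rm sm}$ occurs by Lemma~\ref{lem:HB}.

(ii) If the condition holds, Proposition~\ref{prop:ver} shows that the pair has cost $-\lambda$ and that no admissible pair costs less. In particular $\lambda=\lambda^\star$. Conversely, if the pair is optimal, then $\lambda^\star$ is finite. By (i) there is $\Psi$ with $\cH[\Psi]\le\lambda^\star$, and Lemma~\ref{lem:defect} applies.

(iii) Lemma~\ref{lem:defect} applies to every optimal pair together with every $\Psi$ satisfying $\cH[\Psi]\le\lambda^\star$. So all optimal pairs have the same control, which lies in $L^2$, and they coincide by Lemma~\ref{lem:unique}. Two such functions $\Psi_1,\Psi_2$ satisfy $D\Psi_1=D\Psi_2$, and both solve the HJB equation. Hence $Y\Psi_1=Y\Psi_2$ and $L(\Psi_1-\Psi_2)=0$, so that $\Psi_1-\Psi_2$ is constant. The last formula is the equality case of \eqref{eq:ver}.
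\end{proof}

The result of \cite{BCCK} is a special case. A pair that is optimal among smooth pairs is optimal by (i), and for smooth Riemannian data the relation $\nabla\Psi=u+A$ makes $\Psi$ smooth.

\begin{remark}[The linear eigenvalue problem]
If $\cH[\Psi]=\lambda$ and $\psi=e^\Psi$ is bounded, Lemma~\ref{lem:chainw} gives
\begin{equation}\label{eq:linear}
H\psi:=Y\psi-\half\Ds\big(G(D\psi-a\psi)\big)+\langle b-\half a,D\psi-a\psi\rangle-V\psi=\lambda\psi .
\end{equation}
For unbounded $\psi$, the same lemma applied to truncations of the exponential gives \eqref{eq:linear} in renormalized form.
\end{remark}

\subsection{Existence}

Assumptions (H1) and (H2) do not guarantee a minimizer; see Example~\ref{ex:hardy}. We give two sufficient conditions, the second of which allows drifts that are merely in $L^2$.

\begin{lemma}\label{lem:compact}
Finite energy pairs satisfy $\|\rho\|_{q'}\le C(1+E(\rho,j))$. If $E(\rho_k,j_k)$ is bounded, then along a subsequence $\rho_k\to\rho$ a.e.\ and in $L^1$, and $j_k\to j$ weakly in $L^1$, where $(\rho,j)$ is a finite energy pair.

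Suppose in addition that $G_k\to G$ a.e.\ with the bounds in {\rm(H2)}, and that $\sqrt{\rho_k}\,a_k\to\sqrt\rho\,a$ and $\sqrt{\rho_k}\,b_k\to\sqrt\rho\,b$ in $L^2$. Then $\int(\half\|u\|^2\rho+a\cdot j)$ is at most the lower limit of the same expression for $(\rho_k,j_k)$ with data $G_k,a_k,b_k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:L}(ii) there is $c>0$ such that $\psi=1-L^{-1}(\phi-\int\phi)$ takes values in $[\frac12,\frac32]$ for all smooth $\phi\ge0$ with $\|\phi\|_q=c$. Testing \eqref{eq:FP} with $\log\psi$ gives
\[
\tfrac23\int\phi\rho-2c\le-\int\rho\,\frac{L\psi}{\psi}=\int\Big[(j+\half D\rho)\cdot D\log\psi-\half\rho|D\log\psi|^2\Big]\le E(\rho,j).
\]
This proves the first claim.

By \eqref{eq:log} and Lemma~\ref{lem:L}(iii), the functions $\log(1+\rho_k)$ are precompact in $L^1$. So a subsequence of $\rho_k$ converges a.e., and in $L^1$ by the $L^{q'}$ bound. We may assume that $\xi_k=j_k/\sqrt{\rho_k}$ and $\zeta_k=D\rho_k/\sqrt{\rho_k}$ converge weakly in $L^2$, to $\xi$ and $\zeta$. Then $D\rho=\sqrt\rho\,\zeta$, and $j=\sqrt\rho\,\xi$ has the stated properties. Finally, the $k$-th expression equals
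\[
\int\Big[\half\big|G_k^{1/2}\big(G_k^{-1}\xi_k+\half\zeta_k-\sqrt{\rho_k}\,b_k\big)\big|^2+\sqrt{\rho_k}\,a_k\cdot\xi_k\Big].
\]
The second term converges, and the first is weakly lower semicontinuous.
\end{proof}

\begin{proposition}\label{prop:exist}
Problem~\ref{prob:main} has a solution in each of the following cases.
\begin{itemize}
\item[(a)] $\omega:=V_-+|a|^2+|b|^2\in L^q$, with $q$ as in Section~\ref{sec:calculus}.
\item[(b)] The noise is bracket generating, $\Ds(Gb)=0$, $a$ is bounded, and $U:=V+\langle a,b\rangle$ is bounded below. In this case the optimal density is bounded.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:orth} and Young's inequality, $\cC\ge cE-C\int\omega\rho$ with $c>0$. Split $\omega$ into a bounded part and a part that is small in $L^q$. The first claim of Lemma~\ref{lem:compact} then shows that $\cC$ is bounded below and that $E$ is bounded along a minimizing sequence. Pass to the subsequence given by that lemma. The $L^{q'}$ bound makes $\omega\rho_k$ uniformly integrable. So its last part applies, and $V_-\rho_k\to V_-\rho$ in $L^1$. By Fatou's lemma for $V_+$, the limit is admissible and optimal.

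(b) Here Lemma~\ref{lem:L} also holds with $Y$ replaced by $0$. Mollify $G$, $a$ and $U$. This gives smooth $G_k,a_k,U_k$ with the same bounds, converging in $L^1$ and, along a subsequence, a.e. Take smooth $B_k'\to Gb$ in $L^2$, solve $\Ds Dz_k=\Ds B_k'$, and put $B_k=B_k'-Dz_k$. Then $\Ds B_k=0$, and $B_k\to Gb$ because $\|Dz_k\|_2\le\|B_k'-Gb\|_2$. Set
\[
b_k=G_k^{-1}B_k\to b\ \text{ in }L^2,\qquad V_k=U_k-a_k\cdot B_k\to V\ \text{ in }L^1 .
\]

We work with these smooth data and drop the index; constants will not depend on $k$. For smooth data and bracket generating noise, the Krein--Rutman theorem and Bony's strong maximum principle \cite{Bony} provide smooth $\psi,\tilde\psi>0$ with $H\psi=\lambda\psi$ and $H^\star\tilde\psi=\lambda\tilde\psi$. Normalize both in $L^2$. For smooth $\chi$,
\[
\lambda\int\psi\chi=\int\Big[\chi(Y\psi+B\cdot D\psi)-\half\langle D\psi-a\psi,D\chi+a\chi\rangle-U\psi\chi\Big].
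\]
The same holds for $\tilde\psi$ with the signs of $Y,B,a$ reversed, so the following estimates apply to both functions.

For $\chi=\psi^m$ the first term integrates to zero. The choice $m=1$ gives $\lambda\le C$. The choice $m=-1$ gives $\lambda=\half\int\|D\log\psi-a\|^2-\int U$. Hence $|\lambda|+\|D\log\psi\|_2\le C$. For $m\ge1$, Young's inequality then gives
\[
\|D\psi^{(m+1)/2}\|_2\le Cm\,\|\psi^{(m+1)/2}\|_2 .
\]
Bracket generating fields satisfy $\|w\|_s\le C(\|Dw\|_2+\|w\|_2)$ for some $s>2$, by the subelliptic estimate of \cite{Hor}. Therefore $\|\psi\|_{(m+1)s/2}\le(Cm)^{2/(m+1)}\|\psi\|_{m+1}$, and iteration yields $\|\psi\|_\infty\le C$.

It follows that the measure of $\{\psi\ge\half\}$ is bounded below. By Lemma~\ref{lem:L}(iii) with $Y=0$, the function $\log\psi-\int\log\psi$ is bounded in $L^1$. Thus $\int\log\psi\ge-C$, and Jensen's inequality gives $\int\psi\tilde\psi\ge e^{-2C}$. The densities $\rho_k=\psi\tilde\psi/\int\psi\tilde\psi$ are therefore uniformly bounded.

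For $u=D\log\psi-a$ we have $L_uf=\psi^{-1}(H-\lambda)(\psi f)$, so $\rho_k$ is stationary for this control. By Theorem~\ref{thm:main}(ii), the resulting pair $(\rho_k,j_k)$ minimizes the cost $\cC_k$ with the $k$-th data. Its energy is bounded, by \eqref{eq:orth}. Since $\cC_k\to\cC$ on each smooth pair, $\limsup\cC_k(\rho_k,j_k)\le-\lambda^{\rm sm}$. The uniform bound on $\rho_k$ lets us apply all of Lemma~\ref{lem:compact}, and gives $\int V_k\rho_k\to\int V\rho$. The limit has bounded density and cost at most $-\lambda^{\rm sm}=-\lambda^\star$.
\end{proof}

\subsection{Sharpness of the assumptions}

\begin{remark}\label{rem:all}
Let $Y=0$, as in Example~\ref{ex:riem}. The three terms of \eqref{eq:cost} are integrable for all smooth pairs exactly when $b\in L^2$ and $V,a\in L^1$. Suppose also that the infimum over smooth pairs is finite. Taking $\rho=1$, we see that $j\mapsto\int a\cdot j$ is $L^2$-bounded on smooth fields with $\Ds j=0$. So $a$ can be replaced by an element of $L^2$ without changing the cost of any smooth pair, and then (H2) holds.
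\end{remark}

The next example uses the fact that a non-integrable potential can disconnect the state space; compare \cite{BOP}.

\begin{example}[The exponents cannot be lowered]\label{ex:sharp}
On $(\R/2\pi\mathbb Z)^2$ take $D=\nabla$, $G=I$, $Y=0$ and $\gamma=|\sin x_1|^{-1/2}$. Let
\[
b=c_1\gamma e_2,\qquad a=c_2\gamma e_2,\qquad V=c_3\gamma^2,\qquad (c_1,c_2,c_3)\ne0 .
\]
Then $a,b\in L^s$ and $V\in L^{s/2}$ for every $s<2$. Admissible pairs satisfy $\int a\cdot\nabla\rho=0$, and so
\[
\cC=\int\big(\half|u+a|^2+c\gamma^2\big)\rho,\qquad c=c_3+c_1c_2-\half c_2^2 .
\]
Let $\phi(x_1)^2$, with $\phi\ge0$, be the average of $\rho$ over $x_2$. Finite energy gives $\phi\in H^1$, and $\int\gamma^2\rho<\infty$ forces $\phi(0)=\phi(\pi)=0$. The average of $j^1$ over $x_2$ is a constant $j_0$ with $j_0^2\int\phi^{-2}<\infty$. Since $\phi^2\le C|x_1|$ near $0$, we get $j_0=0$. The Cauchy--Schwarz inequality now gives
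\[
\cC\ge\int\big(\half\phi'^2+c\gamma^2\phi^2\big),
\]
with equality for $\rho=\phi^2$, $j=\rho(b-a)$.

By Hardy's inequality, $\int\gamma^2\phi^2\le C\|\phi\|_2\|\phi'\|_2$ on $H^1_0(0,\pi)$. So the quadratic form has a normalized minimizer $\phi\ge0$ in that space. This function and its translate by $\pi$ yield two optimal pairs, each vanishing on half of the torus. For both, $u^1=\phi'/\phi$ is not integrable on $\{\rho>0\}$. Thus parts (ii) and (iii) of Theorem~\ref{thm:main} fail. Taking a single $c_i$ non-zero shows that each of the three exponents in (H2) is sharp.
\end{example}

\begin{example}[Non-existence]\label{ex:hardy}
On a flat torus with $n\ge3$, let $\phi>0$ be smooth away from $0$ and equal to $|x|^{1-n/2}$ near $0$. Take $a=b=0$ and the critical Hardy potential $V=\Delta\phi/(2\phi)\in L^1$. Then $\log\phi\in\cW$ and $\cH[\log\phi]=0$. Let $\chi$ be a cut-off vanishing near $0$, with $\int\chi^2\phi^2=1$. By Proposition~\ref{prop:ver}, the pair $(\chi^2\phi^2,0)$ has cost $\half\int|\nabla\chi|^2\phi^2$. Logarithmic cut-offs make this arbitrarily small, so $\lambda^\star=0$. An optimal pair would have $j=0$ by \eqref{eq:orth}, and $u=\nabla\log\phi$. Its density would be a multiple of $\phi^2$, which has infinite energy.
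\end{example}

\section{Fixed flux}\label{sec:flux}

Let $A_1,\dots,A_m$ be smooth one-forms and put $\Phi_i(\rho,j)=\int A_i(J)$. For closed forms these numbers are fluxes through the dual cycles \cite[Appendix A]{BCCK}. Let $\mathcal K\subset\R^m$ be the convex set of values of $\Phi$ on admissible pairs.

\begin{problem}\label{prob:flux}
Given $c\in\mathcal K$, minimize $\cC$ over admissible pairs with $\Phi(\rho,j)=c$.
\end{problem}

\begin{theorem}
Assume {\rm(H1)} and {\rm(H2)}, and let $c$ lie in the relative interior of $\mathcal K$. An admissible pair with $\Phi=c$ solves Problem~\ref{prob:flux} if and only if, for some $\mu\in\R^m$, it satisfies the condition of Theorem~\ref{thm:main}{\rm(ii)} with $V$ and $a$ replaced by
\[
V+\sum_i\mu_iA_i(Y)\qquad\text{and}\qquad a+\sum_i\mu_iA_i(\sigma).
\]
There is at most one solution, and there is one under condition {\rm(a)} of Proposition~\ref{prop:exist}. If the noise is bracket generating and the $A_i$ are closed and linearly independent in cohomology, then $\mathcal K=\R^m$.
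\end{theorem}

\begin{proof}
The modified data have cost $\cC+\mu\cdot\Phi$ and the same admissible pairs. This gives sufficiency. If a solution exists, the value of Problem~\ref{prob:flux} is a convex function on $\mathcal K$ that is finite at the relative interior point $c$. It therefore has a subgradient $-\mu$ at $c$, and every solution minimizes $\cC+\mu\cdot\Phi$ without constraint. Theorem~\ref{thm:main} gives necessity and uniqueness. Existence follows as in Proposition~\ref{prop:exist}(a), since $\Phi$ passes to the limit in Lemma~\ref{lem:compact}.

For the last claim, consider the pairs $(1,j)$ with $j$ smooth and $\Ds j=0$. Their fluxes fill an affine subspace. If it is proper, some non-trivial combination $A$ of the $A_i$ satisfies $\int A(\sigma)\cdot j=0$ for all such $j$. Solve $\Ds D\varphi=\Ds A(\sigma)$ and take $j=A(\sigma)-D\varphi$. Then $\int|j|^2=0$. So the closed form $A-d\varphi$ vanishes on the $\sigma_\alpha$, and by Cartan's formula on all their brackets. Hence $A$ is exact, a contradiction.
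\end{proof}

\section{Fixed current density}\label{sec:current}

In this section $Y=0$, so that the noise is bracket generating. Fix $j\in L^2$ with $\Ds j=0$, and put $k=\|G^{-1}j\|$.

\begin{problem}\label{prob:current}
Minimize $\cC(\rho,j)$ over all $\rho$ for which $(\rho,j)$ is admissible.
\end{problem}

For smooth Riemannian data, Yermakov's equation for $\sqrt\rho$ was obtained in \cite[Section 6]{BCCK} as a necessary condition. Equation \eqref{eq:yerm} below is its logarithmic form.

\begin{theorem}
Assume {\rm(H1)} and {\rm(H2)} with $Y=0$, and let $(\rho,j)$ be admissible with $j\in L^2$. Then $\rho$ solves Problem~\ref{prob:current} if and only if $\rho>0$ a.e., $\Psi:=\half\log\rho\in\cW$, $j/\rho\in L^2$ and, for some $\mu\in\R$,
\begin{equation}\label{eq:yerm}
-\half\Ds\big(G(D\Psi-b)\big)+\half\|D\Psi\|^2-\half\|b\|^2-V+\frac{k^2}{2\rho^2}=\mu .
\end{equation}
There is at most one solution.
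\end{theorem}

\begin{proof}
Write $\cC_0(\rho)=\cC(\rho,0)$. By \eqref{eq:orth},
\begin{equation}\label{eq:split}
\cC(\rho,j)=\cC_0(\rho)+\int\frac{k^2}{2\rho}+\int(a-b)\cdot j .
\end{equation}
Put $w=k/\rho$. If $w\in L^2$, we call Problem~\ref{prob:main} with $a$ replaced by $b$ and $V$ by $V-\half w^2$ the \emph{auxiliary problem}. Its HJB equation is \eqref{eq:yerm}, and $(\rho,0)$ is admissible for it. By the analogue of \eqref{eq:split}, replacing a current by zero never increases the auxiliary cost.

Suppose $\rho$ is a solution. Let $\tau$ be a smooth positive probability density and $\rho_t=(1-t)\rho+t\tau$. Convexity of $\cC_0$ gives
\[
0\le\frac{\cC(\rho_t,j)-\cC(\rho,j)}{t}\le\cC_0(\tau)-\cC_0(\rho)+\int\frac{k^2}{2\rho_t}-\int\frac{k^2\tau}{2\rho\rho_t}.
\]
Let $t\downarrow0$, using dominated convergence in the first integral and Fatou's lemma in the second. This gives
\begin{equation}\label{eq:aux}
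\cC_0(\rho)-\half\int w^2\rho\le\cC_0(\tau)-\half\int w^2\tau .
\end{equation}
The choice $\tau=1$ shows that $w\in L^2$. By \eqref{eq:aux} and Theorem~\ref{thm:main}(i), $(\rho,0)$ solves the auxiliary problem. Its control is $D\rho/(2\rho)-b$, so parts (ii) and (iii) of that theorem give the stated conditions.

Conversely, assume these conditions. The chain rule applied to $\log(1+\rho)=\log(1+e^{2\Psi})$ gives $D\Psi=D\rho/(2\rho)$. So $(\rho,0)$ is the unique solution of the auxiliary problem. Let $(\tau,j)$ be admissible, with $\tau\ne\rho$. For the larger potential $V-\half\min(w,R)^2$, the function $\Psi$ satisfies the HJB inequality. Proposition~\ref{prop:ver} therefore gives
\[
\half\int\min(w,R)^2\tau\le\cC_0(\tau)+\mu\qquad\text{for all }R>0.
\]
Hence $(\tau,0)$ is admissible for the auxiliary problem, and \eqref{eq:aux} holds strictly for this $\tau$. Add to it the integral of
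\[
\frac{k^2}{2\rho}+\half w^2\rho=kw\le\frac{k^2}{2\tau}+\half w^2\tau .
\]
By \eqref{eq:split}, the result is $\cC(\rho,j)<\cC(\tau,j)$.
\end{proof}

\section{Discussion}

Under (H1) and (H2), the HJB equation characterizes the optimal density and current, although the operator with the given coefficients may have no regularity theory. Apart from the bracket generating cases, H\"ormander's condition entered only through Lemma~\ref{lem:L}.

Our results concern the variational problem over pairs of finite energy. We have not constructed a controlled diffusion from every initial point, and we make no claim of pathwise optimality for singular data. It would be interesting to know for which initial points such a statement holds. A second question is whether Proposition~\ref{prop:exist}(b) has an analogue when the transport field $Y$ is needed in the bracket condition.

\appendix

\section{Proof of Lemma~\ref{lem:L}}

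For smooth $z$ we have
\begin{equation}\label{eq:energy}
-\int z\,Pz=\half\|Dz\|_2^2 .
\end{equation}
If $Pw=0$, then $w$ is smooth, $Dw=0$ by \eqref{eq:energy}, and hence $Yw=0$. By (H1), $w$ is constant.

The closed graph theorem gives $\|z\|_{H^{\kappa,q}}\le C(\|Pz\|_q+\|z\|_q)$. The space $H^{\kappa,q}$ embeds compactly in $C(M)$, and $\ker P$ consists of constants. The usual argument by contradiction therefore gives
\[
\|z\|_{H^{\kappa,q}}\le C\|Pz\|_q\qquad\text{if }\int z=0 .
\]
For smooth $\phi$ with mean zero, the functional $P^\star z\mapsto\int\phi z$ is thus bounded in the $L^q$ norm. It is represented by some $w\in L^{q'}$, which solves $Pw=\phi$ and is smooth. Together with the open mapping theorem, this proves (i) and (ii).

Let $z=(L^\star)^{-1}(\phi-\int\phi)$. The map $\phi\mapsto z$ is compact from $L^q$ to $C(M)$, and $\|Dz\|_2^2\le2\|z\|_\infty\|\phi\|_1$ by \eqref{eq:energy}. Applying this bound to differences, we see that $\phi\mapsto(z,Dz)$ is compact from $L^q$ to $C(M)\times L^2$. For $w$ as in (iii),
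\[
w\Big(\phi-\int\phi\Big)=\int_M z\,d\mu+\int g\cdot Dz .
\]
So $w-\int w$ is the image of $(\mu,g)$ under the adjoint map, which is compact with values in $L^{q'}$. This proves (iii). \qed

\section{Proof of Lemma~\ref{lem:moll}}

Let $(\chi_i)$ be a finite smooth partition of unity subordinate to charts. Let $\eta\ge0$ be a standard mollifier supported in the unit ball $B$, and for any kernel $\zeta$ write $\zeta^\eps=\eps^{-n}\zeta(\cdot/\eps)$. Define $S_\eps w=\sum_i\chi_i\,(\eta^\eps*w)$, each convolution being taken in its own chart. Positivity and convergence to the identity are standard.

For $Z=\sum_lc^l\partial_l+c^0$ in a chart, the commutator of $Z$ with convolution by $\eta^\eps$ has kernel
\[
\sum_l\big(c^l(x)-c^l(y)\big)\partial_l\eta^\eps(x-y)+\Big(\sum_l\partial_lc^l(y)+c^0(x)-c^0(y)\Big)\eta^\eps(x-y).
\]
Smooth non-negative functions with compact support satisfy $|\nabla\eta|\le C\sqrt\eta$ and $|\nabla\chi_i|\le C\sqrt{\chi_i}$. Hence
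\begin{equation}\label{eq:comm}
\big|[Z,S_\eps]w\big|\le C\sum_i\sqrt{\chi_i}\;(\sqrt\eta)^\eps*|w| .
\end{equation}
The commutators are thus uniformly bounded on $L^1$. They tend to zero on smooth functions, which proves (i).

In (ii), both sequences converge in measure, by (i). By Vitali's theorem it suffices to show that their squares are uniformly integrable. The Cauchy--Schwarz inequality gives
\[
|j_\eps|^2\le r_\eps\,S_\eps(|j|^2/r),\qquad |S_\eps Dr|^2\le r_\eps\,S_\eps(|Dr|^2/r),
\]
and, by \eqref{eq:comm},
\[
\big|[D,S_\eps]r\big|^2\le C\,r_\eps\sum_i\mathbf 1_{\operatorname{supp}\chi_i}\,(\mathbf 1_B)^\eps*r .
\]
After division by $r_\eps$, each right hand side converges in $L^1$. This proves (ii). \qed

\end{document}
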